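\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Remarks}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sb}{\mathcal{S}_b}

\begin{document}

\title{Sequential Detection of Regenerative Sources via Splicing: A Blowing-Up Lemma with Boundedly Many Cuts and a Converse for Source Coding Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential detection when the observations are i.i.d.\ with a known law under the null hypothesis and come from an unknown source under the alternative. The source may have memory and unbounded likelihood ratios. It is assumed to be regenerative, with cycles that satisfy a moment-type condition with one parameter $b$. We first prove a blowing-up lemma in which the number of changes does not grow with the length. If a set of strings of length $n$ has probability $\delta$, then with probability $1-\beta$ one of its members can be assembled from $(1+\eps)n+O(\log n)$ observations by $O(\eps^{-1}\log(2/\delta\beta))$ deletions of intervals and insertions of simulated noise words. This number is optimal up to a logarithmic factor. Two consequences are derived, with constants that do not depend on the alphabet. First, detection and compression are equivalent, source by source. Every code yields a test, and every test yields a code, such that expected delay $n$ at false alarm probability $\alpha$ corresponds to an expected saving of $|\log\alpha|$ nats on $n$ letters. The correspondence holds up to factors $1+o(1)$ in $n$ and in $|\log\alpha|$ whenever $b\log n=o(\min\{n,|\log\alpha|\})$. Second, for fixed $b$, polynomially many calls to an arbitrary detector raise its power from any positive constant to any constant below one. This uses $1+\eps$ times as many observations and multiplies $\alpha$ by a polynomial in $n$.
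\end{abstract}

\section{Introduction}
In spectrum sensing and in intrusion detection the law $P_0$ of the noise is often known, while little is known about the signal. The likelihood ratio needed by the Sequential Probability Ratio Test is then not available. One remedy is to compress the observations, and to declare a signal when the codeword is shorter by $|\log\alpha|$ nats than the ideal codeword for $P_0$. Kraft's inequality controls the false alarms. Tests of this kind were studied in \cite{Ryabko} and \cite{Jacob}. Sreedharan and Sharma \cite{SS} developed two-sided, continuous alphabet and decentralized versions. They analysed the delay for a fixed i.i.d.\ alternative as the error probabilities vanish, under pointwise conditions on the code length. They attributed the differences between codes seen in simulations to redundancy, and they suggested the method for sources with memory as well.

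This raises the question whether code length really is the quantity that governs detection. A code may save much on average but only on a small fraction of the sample paths, and then its test is slow. In the other direction, a detector might succeed long before any code saves a comparable amount.

For a fixed i.i.d.\ alternative and $\alpha\to0$ the picture is now well understood, even for composite null hypotheses. The optimal delay is $|\log\alpha|$ divided by the optimal growth rate of the saving, which is called log-wealth in that literature (\cite{ARR,RRgrowth,DS}). Optimal tests can also be converted into processes with the optimal growth rate (\cite{RRconv}). Stein exponents for correlated composite hypotheses on a fixed finite alphabet are obtained in \cite{Lami}. Growth rates, however, do not show the cost of learning the source. With a large alphabet or a weak signal this cost is the main part of the delay. Finite sample bounds for composite tests are given in \cite{VE} in terms of R\'enyi divergences. Our interest is in the ordinary expected code length, and in statements which hold for each source separately.

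The classical tool for passing from a small probability to a large one is the blowing-up lemma (\cite{AGK,Marton}; see \cite{MS} for sources with memory). It changes about $\sqrt n$ of the $n$ letters. Even its sharper replacement by reverse hypercontractivity (\cite{LHV}) multiplies the false alarm probability by $e^{c\sqrt n}$. Hence these tools give nothing when $|\log\alpha|=o(\sqrt n)$, which is the usual situation for weak signals. We show that, given $\eps n$ spare letters, a \emph{bounded} number of operations is enough, provided one operation may delete a whole interval. There are only polynomially many ways to perform these operations, and a detector can try all of them.

Some ingredients of the proof have precedents. Steering a random string by the conditional probability of a target set is the method of online tampering attacks (\cite{EMM}), which alter about $\sqrt n$ letters. The drift obtained by occasionally rejecting an unfavourable draw is used in the resetting attacks of \cite{MDM}. Bounds free of the length appear in Talagrand's control by several points \cite{Tal}. The principle that only a few rare samples can obstruct a sharp threshold is due to Friedgut and Bourgain \cite{Fri}. Black box amplification of the success probability is known for particular planted problems (\cite{HS}). The step which makes the number of operations bounded is to reject whole stretches of data, delimited by the movements of the conditional probability. To the best of our knowledge the resulting lemma is new, even for i.i.d.\ sources.

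Section \ref{sec:model} gives the model. Throughout, the null hypothesis is a known i.i.d.\ law and the alternatives are regenerative sources satisfying condition \eqref{eq:class}. Section \ref{sec:splice} states the splicing lemma and shows that its bounds cannot be improved much. Section \ref{sec:test} builds a sequential test from an arbitrary code and bounds its delay. Section \ref{sec:equiv} proves the equivalence between expected delay and expected code length. Section \ref{sec:poly} treats polynomial time detectors. Section \ref{sec:concl} lists the limitations. The proofs are in the appendices.

\section{Model}
\label{sec:model}
The observations $X_1,X_2,\ldots$ take values in a standard Borel alphabet $\X$. Under $H_0$ they are i.i.d.\ with a known law $P_0$. Under $H_1$ they have an unknown joint law $P$. A \emph{test} is a stopping time $N$, possibly randomized, at which $H_1$ is declared. Its false alarm probability is $P_{FA}=P_0(N<\infty)$. For a test which may also accept $H_0$ we put $N=\infty$ when it does so. Logarithms are natural, $0<\alpha<1$ and $\gamma=|\log\alpha|$. The letter $C$ denotes absolute constants.

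\subsection{Codes}
A prefix-free code on a finite alphabet, with lengths $L_n$ in nats, saves
\[
W(x_1^n)=-L_n(x_1^n)-\log P_0(x_1^n)
\]
relative to $P_0$. Kraft's inequality reads
\begin{equation}
\label{eq:kraft}
E_0\big[e^{W(X_1^n)}\big]\le1,\qquad n\ge1 .
\end{equation}
On a general alphabet we call a \emph{code} any measurable function $W$ from finite strings to $[-\infty,\infty)$ which satisfies \eqref{eq:kraft} and vanishes at the empty string. This includes prefix-free codes applied to quantized data, with $P_0$ replaced by its quantized version, and logarithms of mixture likelihood ratios. On a finite alphabet every such $W$ is attained within one bit by a prefix-free code. No universality property is assumed.

\subsection{Sources}
A \emph{word} is a nonempty finite string. A \emph{noise word} has length $j\ge1$ with probability $2^{-j}$ and, given its length, i.i.d.\ $P_0$ letters. Let $\Pi_0$ be its law.

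For $b\ge1$, the class $\Sb$ consists of the sources which can be written as a concatenation $\omega_0\omega_1\omega_2\cdots$ of independent words, where $\omega_0\sim\Pi'$, $\omega_i\sim\Pi$ for $i\ge1$, and
\begin{equation}
\label{eq:class}
\Pi_0(E)\ \ge\ \Big(\tfrac12\max\{\Pi(E),\Pi'(E)\}\Big)^{b}\quad\text{for every measurable set $E$ of words.}
\end{equation}
Thus noise imitates any feature of one cycle with a polynomially related probability. The boundaries between the words are not observed. The next proposition gives examples.

\begin{proposition}
\label{prop:examples}
\begin{enumerate}
\item[(a)] An i.i.d.\ source with marginal $P_1\ll P_0$ and $E_{P_1}[(dP_1/dP_0)^s]\le e^{sc}$, where $s>0$ and $c\ge0$, is in $\Sb$ with $b=1+1/s+2c$.
\item[(b)] Let $X_t$ be a function of the state $S_t$ of a Markov chain on a standard Borel space, whose kernel satisfies $Q(s,\cdot)\ge\kappa\mu(\cdot)$ for all $s$, for a probability measure $\mu$ and some $\kappa>0$. Suppose the law of $X_1$, and the law of $X_{t+1}$ given any value of $S_t$, are at most $e^cP_0$. Then the source is in $\Sb$ with $b=5(1+c)/\kappa$.
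\item[(c)] If $\X$ is finite and $P_0$ is positive, every function of an irreducible finite state Markov chain is in $\Sb$ for some $b$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:examples}.
\end{proof}

Part (a) covers the Gaussian, lognormal and Pareto examples of \cite{SS}. If $P_0$ is uniform on a finite alphabet, it covers all i.i.d.\ sources with $b=2+2\log|\X|$. In part (b) the number of states plays no role.

For $n\ge1$ and $\delta,\beta,\eps\in(0,1]$ we will use the notation
\begin{equation}
\label{eq:Lambda}
J=\log\frac{32}{\delta\beta},\qquad J_n=\log\frac{32n}{\eps\delta\beta},\qquad
\Lambda=\Lambda(n,\delta,\beta,\eps)=\frac{b\,J\,J_n}{\eps}.
\end{equation}
When $b,\delta,\beta,\eps$ are fixed, $\Lambda=O(\log n)$.

\section{The Splicing Lemma}
\label{sec:splice}
A \emph{pool} $U$ is a sequence of i.i.d.\ noise words, independent of the observations. A \emph{script} $\sigma$ consists of an integer $n\ge0$, called its header, and a nonempty finite list of instructions. Each instruction has an integer parameter $j\ge0$ and is of one of three types:
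\begin{enumerate}
\item \textsc{Copy}$(j)$: append the next $j$ observations to the output.
\item \textsc{Skip}$(j)$: pass over the next $j$ observations.
\item \textsc{Insert}$(j)$: pass over $j$ words of the pool and append the following one.
\end{enumerate}
The result, cut to at most $n$ letters, is denoted by $\sigma(X,U)$. The \emph{span} of $\sigma$ is the number of observations which it copies or skips. If its parameters are $j_1,\ldots,j_k$, its \emph{cost} is
\[
|\sigma|=\log\big[(n+1)(n+2)\big]+\sum_{i=1}^k\log\big[9(j_i+1)(j_i+2)\big].
\]
Since $\sum_{j\ge0}1/((j+1)(j+2))=1$, we have
\begin{equation}
\label{eq:scripts}
\sum_\sigma e^{-|\sigma|}=\sum_{k\ge1}3^{-k}=\frac12 .
\end{equation}
A script uses no letter twice. Hence under $H_0$, given the lengths of the pool words, the output of a fixed script is a string of i.i.d.\ $P_0$ letters of a fixed length. Under $H_1$ we have the following.

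\begin{theorem}
\label{thm:splice}
Let $P\in\Sb$, let $\delta,\beta,\eps\in(0,1]$, and let $A\subset\X^n$ be measurable with $P(X_1^n\in A)\ge\delta$. With probability at least $1-\beta$ over $X\sim P$ and $U$, there is a script $\sigma$ with header $n$ such that
\begin{enumerate}
\item[(i)] $\sigma(X,U)\in A$,
\item[(ii)] $\sigma$ has at most $247J/\eps$ instructions,
\item[(iii)] $|\sigma|\le C\Lambda$, and the span of $\sigma$ is at most $(1+\eps)n+C\Lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:splice}.
\end{proof}

The bound in (ii) does not involve $n$, $b$ or the alphabet. The idea is as follows. We copy the data and watch the conditional probability of $A$, which is a martingale. When it has moved by a small fraction $\eta$ of its value, we review the stretch of data that moved it. If the move was downward, we delete the stretch with probability $10\eta$. This wastes a fraction $O(\eta)$ of the data, and it makes the \emph{reciprocal} of the conditional probability a supermartingale with a gain at each deletion. A probability cannot exceed one, so there are few deletions. A single word which would cause a large fall is deleted. A rare word which would cause a large rise is taken from the pool.

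The next proposition shows that the number of instructions is optimal up to a logarithmic factor. It also shows that a loss of order $\log(1/\delta)\log n$ in $|\log P_{FA}|$ cannot be avoided by any method.

\begin{proposition}
\label{prop:lower}
\begin{enumerate}
\item[(a)] Let the $X_t$ be independent uniform signs and $A_n=\{y:\sum_{t\le n}y_t\ge x\sqrt n\}$. Fix $k\ge1$ and $\eps\in(0,1]$. Suppose that for all large $n$, with probability at least $1/2$, a member of $A_n$ can be obtained from a prefix of $X$ of length at most $(1+\eps)n+o(n)$ by deleting at most $k$ intervals and inserting $o(\sqrt n)$ letters. Then $x\le C\big(1+\sqrt{k\eps\log(ek/\eps)}\big)$.
\item[(b)] For every integer $j\ge1$ and all large $n$ there are a binary law $P_0$, an i.i.d.\ source $P\in\mathcal S_4$, and a test on $n$ letters with $P_{FA}\le n^{-8j}$ and power at least $e^{-18j}$, such that every test on $2n$ letters with power at least $3/4$ has $P_{FA}\ge n^{-5j}$.
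\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

In (a), $\delta=\lim P(A_n)$ satisfies $\log(1/\delta)\sim x^2/2$ as $x\to\infty$. Thus for small $\delta$, $k\log(ek/\eps)$ must be at least of order $\eps^{-1}\log(1/\delta)$. Part (a) applies to the scripts of Theorem \ref{thm:splice}, because polynomially many pool words all have length $O(\log n)$ with probability tending to one.

\begin{Remarks}
Some restriction on the source is necessary. If an i.i.d.\ source differs from $P_0$ only through a letter of probability $1/n$ which noise never produces, then the power at $P_{FA}=0$ after $m$ letters is about $1-e^{-m/n}$, and $\eps n$ more letters change it little. If a source stays silent over the whole period of observation with probability $1-\delta$, no test has power above $\delta+P_{FA}$. Condition \eqref{eq:class} limits both effects.
\end{Remarks}

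\section{Sequential Test from an Arbitrary Code}
\label{sec:test}
\subsection{Algorithm}
Fix a code $W$ and a budget $B\in[0,\infty]$. A \emph{void} script has header $0$ and a single \textsc{Skip} instruction. A script is \emph{allowed} if its span is positive and it is either void or of cost at most $B$. The test uses independent pools $U^{(0)},U^{(1)},\ldots$ and runs as follows.
\begin{itemize}
\item[(i)] Put $V_0=0$.
\item[(ii)] At time $t$ compute
\begin{equation}
\label{eq:V}
V_t=\sup\Big\{V_{u}+W\big(\sigma(X_{u+1}^t,U^{(u)})\big)-|\sigma|\Big\},
\end{equation}
where the supremum is over $0\le u<t$ and allowed scripts $\sigma$ of span $t-u$.
\item[(iii)] Declare $H_1$ at $N=\inf\{t:V_t>\gamma\}$.
\end{itemize}
We call this the \emph{spliced test}. With $B=\infty$ it has no design parameter other than $\alpha$. With $B<\infty$ it calls the encoder at most $e^B$ times per observation, by \eqref{eq:scripts}.

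\subsection{Performance Analysis}
\begin{theorem}
\label{thm:test}
For every code $W$ the spliced test has the following properties.
\begin{enumerate}
\item[(1)] $P_{FA}\le\alpha$.
\item[(2)] Let $P\in\Sb$, $n\ge1$, $\delta,\eps\in(0,1]$ and $\beta\in(0,1/4]$. Suppose that $B\ge C\Lambda$ and
\begin{equation}
\label{eq:weak}
P\Big(\max_{t\le n}W(X_1^t)\ge\gamma+C\Lambda\Big)\ge\delta .
\end{equation}
Then, with $m=(1+\eps)n+C\Lambda$,
\[
P(N\le m)\ge1-\beta\qquad\text{and}\qquad E_P[N]\le\frac{m}{1-3\beta}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:test}.
\end{proof}

Thus a delay which the plain threshold test attains with a small probability becomes the \emph{mean} delay of the spliced test, up to a factor close to one and an additive $O(\log n)$. The price is $O(\log n)$ nats in the threshold, which is the order of the redundancy due to a fixed number of unknown parameters. For fixed $b,\delta,\beta,\eps$ the budget $B=C\Lambda$ gives a number of encoder calls polynomial in $n$. If \eqref{eq:weak} holds for all $P$ in a subclass of $\Sb$, accepting $H_0$ at time $m$ gives a two-sided test with miss-detection probability at most $\beta$ on that subclass.

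\begin{Remarks}
Consider $L$ nodes whose observations are independent under $H_0$. Let node $l$ run the spliced test with threshold $\gamma_l>0$ and send one bit, without error, when it stops. Let the fusion center declare $H_1$ on receiving all $L$ bits. Then $P_{FA}\le\exp(-\sum_l\gamma_l)$. If each node satisfies the hypotheses of Theorem \ref{thm:test}(2), the decision is made by time $m$ with probability at least $1-L\beta$. This holds under any dependence between the nodes under $H_1$, even if the $L$ events in \eqref{eq:weak} never occur together.
\end{Remarks}

\section{Equivalence of Detection and Source Coding}
\label{sec:equiv}
We now compare expected delay with expected saving. Let
\[
\Lambda_*=\frac b\eps\,\log\frac2\eps\,\log\frac{2n}\eps .
\]

\begin{theorem}
\label{thm:equiv}
\begin{enumerate}
\item[(a)] Let $W$ be any code and let $N$ be its spliced test with $B=\infty$, so that $P_{FA}\le\alpha$. For all $b\ge1$, $P\in\Sb$, $n\ge1$ and $\eps\in(0,1]$,
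\[
E_P[W(X_1^n)]\ge\gamma+C\Lambda_*\quad\Longrightarrow\quad E_P[N]\le(1+\eps)n+C\Lambda_* .
\]
\item[(b)] Let $N$ be any test with $P_{FA}\le\alpha$. There is a code $W$ such that, for all $b\ge1$, $P\in\Sb$, $n\ge1$ and $\eps\in(0,1]$,
\[
E_P[N]\le n\quad\Longrightarrow\quad E_P[W(X_1^m)]\ge(1-\eps)\gamma-C\Lambda_*\ \text{ for all } m\ge(1+\eps)n+C\Lambda_* .
\]
If only $P(N\le n)\ge\delta$ is assumed, the same conclusion holds with $\Lambda(n,\delta,\eps,\eps)$ in place of $\Lambda_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:equiv}.
\end{proof}

In each direction one object serves all the sources at once, each at its own value of $n$. Let $\alpha\to0$, and let the alphabet, $P_0$, $P$, $b$ and $n\ge2$ vary with $\alpha$ in any manner such that $b\log n=o(\min\{n,\gamma\})$. We can then let $\eps\to0$ so slowly that $\Lambda_*=o(\min\{n,\gamma\})$. Theorem \ref{thm:equiv} says that the delays attainable by tests, as functions of the source, are the lengths at which codes can save $\gamma$ nats on average, up to factors $1+o(1)$ in $n$ and $\gamma$. The delay may be far larger than any power of $\gamma$.

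\begin{Remarks}
For an i.i.d.\ source with marginal $P_1$ on a finite alphabet,
\[
E_P[W(X_1^n)]=nD(P_1\|P_0)-R_n(P_1),
\]
where $R_n$ is the expected redundancy of the code. So the delay is found from the equation $nD(P_1\|P_0)-R_n(P_1)=\gamma$, in the sense just described. This remains true when the two terms on the left nearly cancel and $\gamma$ is much smaller than the standard deviation of the log likelihood ratio. Part (a) needs no pointwise bound on the redundancy. Part (b) shows that no other design principle can do better.
\end{Remarks}

\begin{Remarks}
For an arbitrary class $\mathcal C\subset\Sb$ let $G(n)=\sup_W\inf_{P\in\mathcal C}E_P[W(X_1^n)]$. If $G(n)>\gamma+C\Lambda_*$, the minimax delay over $\mathcal C$ is at most $(1+\eps)n+C\Lambda_*$. Conversely, let $\Lambda=\Lambda(n,\delta,\eps,\eps)$ and suppose that $G(m)<(1-\eps)\gamma-C\Lambda$ for some $m\ge(1+\eps)n+C\Lambda$. Then every test with $P_{FA}\le\alpha$ has $P(N\le n)<\delta$ for some $P\in\mathcal C$. This is a finite sample strong converse for composite alternatives with memory.
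\end{Remarks}

\section{Polynomial Time Detection}
\label{sec:poly}
In high dimension the optimal test may be too expensive to compute, and one asks how many observations an efficient detector needs. Splicing uses a detector only as a subroutine, so it applies to this question too. A \emph{detector on $n$ letters} is a possibly randomized fixed sample size test. Its \emph{power} against $P$ is the probability under $P$ that it declares $H_1$.

\begin{theorem}
\label{thm:poly}
Fix $b\ge1$ and $\delta,\beta,\eps\in(0,1)$. There are constants $c$ and $n_0$, depending only on these, and two algorithms with the following properties. Let $n\ge n_0$ and let $\varphi$ be any detector on $n$ letters with $P_{FA}\le\alpha$. Each algorithm uses at most $(1+\eps)n$ observations and at most $n^c$ steps, where a call to $\varphi$, a draw from $P_0$ and the copying of a letter count as one step each.
\begin{enumerate}
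\item[(a)] The first has $P_{FA}\le n^c\alpha$. It has power at least $1-\beta$ against every $P\in\Sb$ against which $\varphi$ has power at least $\delta$.
\item[(b)] If $\alpha\le n^{-c}$, the second has $P_{FA}\le\alpha$. It has power at least $1-\beta$ against every i.i.d.\ source $P\in\Sb$ against which $\varphi$ has power at least $\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:poly}.
\end{proof}

Consider a sequence of problems in which $P_0$ can be sampled in polynomial time and the alternatives lie in $\Sb$ for a fixed $b$. Suppose a polynomial time detector on $n$ letters has $P_{FA}=n^{-\omega(1)}$ and power $0.01$. Then for every fixed $\eps>0$ a polynomial time detector on $(1+\eps)n$ letters has $P_{FA}=n^{-\omega(1)}$ and power $0.99$. In this sense the sample size threshold for efficient detection is sharp, whether or not its location is known.

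\subsection{Example: Gaussian distribution}
Let $L$ antennas observe $\mathcal N(0,I_L)$ under $H_0$ and $\mathcal N(0,I_L+\vartheta hh^{\mathsf T})$ under $H_1$, independently over time. Here $h$ is an unknown unit vector and $0<\vartheta\le1$. The likelihood ratio is unbounded, and a Gaussian integral gives
\[
E_{P_1}\big[(dP_1/dP_0)^{1/2}\big]=(1+\vartheta)^{-1/4}(1-\vartheta/2)^{-1/2}\le\sqrt2 .
\]
By Proposition \ref{prop:examples}(a) all these sources are in $\mathcal S_5$. Hence Theorems \ref{thm:test}--\ref{thm:poly} hold with constants that depend neither on $L$ nor on the set in which $h$ is known to lie. For sparse $h$ this is the detection problem of sparse principal component analysis.

\section{Conclusions}
\label{sec:concl}
A bounded number of cuts and insertions moves a slightly longer sample of a source in $\Sb$ into any set of constant probability. As a result, expected code length determines the attainable delays, and the power of any detector can be amplified in polynomial time at a small cost in observations.

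There are several limitations. The null hypothesis is a known i.i.d.\ law. The equivalence is informative only when $b\log n$ is small compared with both $n$ and $|\log\alpha|$. The degree of the polynomial in Theorem \ref{thm:poly} is large, so we do not propose the algorithm for direct use. Neither direction of Theorem \ref{thm:equiv} is claimed to preserve polynomial running time. In particular, whether an efficient detector always yields an efficient code at the same sample size remains open.

\appendices
\section{Proof of Proposition \ref{prop:examples}}
\label{app:examples}
(a)\quad Take words of one letter. For $E\subset\X$, H\"older's inequality gives $P_1(E)\le(e^cP_0(E))^{s/(1+s)}$. Hence
\[
\Pi_0(E)=\tfrac12P_0(E)\ge\tfrac12e^{-c}P_1(E)^{1+1/s}\ge(P_1(E)/2)^b .
\]

(b)\quad We use the usual splitting (\cite{Num}). At each transition, with probability $\kappa$ and independently of the past, draw the new state from $\mu$ and begin a new word. Otherwise draw it from $(Q-\kappa\mu)/(1-\kappa)$. The words are independent, and those after the first are identically distributed. A word is longer than $j$ with probability at most $e^{-\kappa j}$.

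Since $\mu\le Q(s,\cdot)/\kappa$, the first $j$ letters of the chain started from $\mu$ have law at most $\kappa^{-1}e^{cj}P_0^j$. The same bound holds for the given initial law. Thus on words of length at most $j$, both $\Pi$ and $\Pi'$ are at most $\kappa^{-1}(2e^c)^j\Pi_0$.

Let $p>0$ be $\Pi(E)$ or $\Pi'(E)$. Put $v=\kappa^{-1}\log(2/p)\ge\log2$ and $j=\lceil v\rceil\le2.5v$. Longer words have probability at most $p/2$, so $\Pi_0(E)\ge\kappa(2e^c)^{-j}p/2$. Since $\log(1/\kappa)\le1/\kappa\le1.5v$,
\[
-\log\Pi_0(E)\le1.5v+2.5v(c+\log2)+v\le5(1+c)v .
\]
This is \eqref{eq:class}.

(c)\quad Begin a new word at each visit to a fixed state after time $1$. The word lengths have exponential tails. On words of length at most $j$, every law is at most $(2/\min_xP_0(x))^j\Pi_0$. The last step of (b) applies with $j$ proportional to $\log(2/p)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:splice}}
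\label{app:splice}
We describe a randomized procedure which finds the script. It knows $P$ and $A$ and sees the word boundaries. This is permissible because the theorem asserts only that the script exists. We use Ville's inequality \cite{Ville}: a nonnegative supermartingale which starts at or below $v$ ever reaches $x$ with probability at most $v/x$. Put
\[
\eta=\frac{\eps}{60},\qquad\rho=10\eta,\qquad\theta=\frac{\delta\beta}{16n},\qquad\ell=\frac{\eps n}{2J}.
\]

\subsection{The procedure}
For a nonempty finite list $y$ of words, let $p(y)$ be the probability that the first $n$ letters of $y$, continued by i.i.d.\ words of law $\Pi$, form a member of $A$. Define
\[
g(y)=p(y)+\theta\cdot(\text{number of words in }y),\qquad \Delta_y(\omega)=g(y\omega)-g(y).
\]
For every $y$,
\begin{equation}
\label{eq:drift}
\int\Delta_y\,d\Pi=\theta\qquad\text{and}\qquad\Delta_y\le2 .
\end{equation}

The procedure keeps a list $y$, a \emph{committed} prefix $y^\circ$ of $y$, and a counter $K$. The part of $y$ after $y^\circ$ is the \emph{current stretch}. Let $z$ be its number of letters, and write
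\[
a=g(y^\circ),\qquad r=g(y)/a .
\]
To start, skip the source word $\omega_0$. Since $\int p\,d\Pi'\ge\delta$, the set $\{\omega:p(\omega)\ge\delta/2\}$ has $\Pi'$-probability at least $\delta/2$. Let $y=y^\circ$ consist of the first pool word in this set, and put $K=0$. While $y$ has fewer than $n$ letters, make the first of the following moves which applies.
\begin{enumerate}
\item \emph{Review}, if $|r-1|\ge\eta$ or $z\ge\ell$. Toss an independent coin with probability $\rho$ of heads. If it shows heads and $r<1$, \emph{cancel} the stretch by setting $y:=y^\circ$, and increase $K$ by one if $r$ was at most $1-\eta$. In all other cases set $y^\circ:=y$.
\item \emph{Insert}, if $F=\{\omega:\Delta_y(\omega)>\eta a\}$ has $\Pi(F)\ge\theta/3$. Scan the pool onward to the next word in $F$ and append it to $y$. Set $y^\circ:=y$ and increase $K$ by one.
\item \emph{Read} the next source word $\omega$. If $|\Delta_y(\omega)|\le\eta a$, append it to $y$. Otherwise \emph{drop} it and increase $K$ by one.
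\end{enumerate}
By \eqref{eq:class}, each set searched for in the pool has $\Pi_0$-probability at least $(\theta/6)^b$. So every search ends a.s. After a review or an insertion we have $r=1$ and $z=0$. A read starts from $|r-1|<\eta$ and changes $r$ by at most $\eta$. Hence $|r-1|<2\eta$ at all times. Also $y$ never has more than $n$ words, so $0<g(y)\le2$ and $0<a\le2$.

\subsection{A supermartingale}
Let $\zeta=1/(1+2\eta)$ and
\[
u=1-\zeta(r-1),\qquad\Phi=e^{\eta K/2}\,\frac ua .
\]
Since $u$ and $r$ are at least $1-2\eta$,
\begin{equation}
\label{eq:Philow}
\Phi=e^{\eta K/2}\frac{ur}{g(y)}\ge\frac{e^{\eta K/2}}{2g(y)} .
\end{equation}

\begin{lemma}
\label{lem:super}
Along the moves of the procedure, $\Phi$ is a supermartingale with initial value at most $2/\delta$.
\end{lemma}
\begin{proof}
The initial value is $1/a\le2/\delta$. We will use three elementary facts, valid for $\eta\le1/60$:
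\begin{align}
e^{\eta/2}-1&\le0.51\eta,\label{eq:f1}\\
(e^{\eta/2}-1)u&\le\zeta\eta,\label{eq:f2}\\
1/x&\le1-\zeta(x-1)\qquad\text{for }1\le x\le1+2\eta.\label{eq:f3}
\end{align}
Here \eqref{eq:f2} follows from \eqref{eq:f1}, $u\le1.04$ and $\zeta\ge0.96$. Let $K,a,r,u$ be the values before a move, let $\Phi'$ be the value of $\Phi$ after it, and put $u'=ae^{-\eta K/2}\Phi'$. We show that $E[u']\le u$, conditionally on the past.

\emph{Review.} If $r\ge1$, then $u'=1/r\le u$ by \eqref{eq:f3}. Let $r<1$. The counter increases only if $\eta\le1-r$, so \eqref{eq:f1} gives
\[
E[u']\le\frac{1-\rho}{r}+\rho\big(1+0.51(1-r)\big)=1+(1-r)\Big(\frac{1-\rho}{r}+0.51\rho\Big).
\]
Now $(1-\rho)/r\le(1-10\eta)/(1-2\eta)\le1-8\eta$. Thus the last bracket is at most $1-2.9\eta\le\zeta$, and $E[u']\le u$.

\emph{Insert.} The new value of $a$ exceeds $a(r+\eta)$, and $1<r+\eta<1+2\eta$. By \eqref{eq:f3} and \eqref{eq:f2},
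\[
u'\le\frac{e^{\eta/2}}{r+\eta}\le e^{\eta/2}(u-\zeta\eta)\le u .
\]

\emph{Read.} Let $q_+=\Pi(\Delta_y>\eta a)$, $q_-=\Pi(\Delta_y<-\eta a)$ and $q=q_++q_-$. An insertion did not apply, so $3q_+<\theta$. By \eqref{eq:drift} and $\eta a\le1$,
\[
\int_{|\Delta_y|\le\eta a}\Delta_y\,d\Pi\ \ge\ \theta-2q_++\eta a\,q_-\ \ge\ \eta a\,q .
\]
The word read has law $\Pi$ and is independent of the past. Therefore, by \eqref{eq:f2},
\[
E[u']=u-\frac\zeta a\int_{|\Delta_y|\le\eta a}\Delta_y\,d\Pi+(e^{\eta/2}-1)uq\le u .\qedhere
\]
\end{proof}

\subsection{Four events}
Put
\[
k=\Big\lfloor\frac{123J}{\eps}\Big\rfloor,\quad M=2n+k+1,\quad w=\Big\lceil b\log_2\frac{8M}\beta\Big\rceil,\quad R=\Big\lceil\Big(\frac6\theta\Big)^b\log\frac{4k}\beta\Big\rceil .
\]
We define four events, each of probability at least $1-\beta/4$.

Let $\mathcal E_1$ be the event that $\Phi<8/(\delta\beta)$ at all times. Its probability is bounded by Lemma \ref{lem:super} and Ville's inequality. On $\mathcal E_1$, \eqref{eq:Philow} and $g\le2$ give, at all times,
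\begin{equation}
\label{eq:E1}
g(y)>\frac{\delta\beta}{16}=\theta n,\qquad K\le\frac{2J}{\eta}=\frac{120J}{\eps}.
\end{equation}

At the $i$th review let $z_i=\min\{z,\ell\}$, and let $\xi_i$ be the indicator of heads. Since $\rho\le1/6$,
\[
(1-\rho)(1-e^{-3\rho})\ge\tfrac56\cdot\tfrac94\,\rho\ge(e-1)\rho .
\]
Thus $\rho e^x+(1-\rho)e^{-3\rho x}\le1$ holds at $x=1$, and by convexity on all of $[0,1]$. It follows that
\[
\exp\Big\{\ell^{-1}\sum_iz_i\big(\xi_i-3\rho(1-\xi_i)\big)\Big\}
\]
is a supermartingale with initial value one. Let $\mathcal E_2$ be the event that it stays below $4/\beta$. The stretches reviewed with $\xi_i=0$ are committed, so they have fewer than $n$ letters in total. Hence on $\mathcal E_2$, at all times,
\begin{equation}
\label{eq:E2}
\sum_i\xi_iz_i\le3\rho n+\ell\log\frac4\beta\le\eps n .
\end{equation}

Let $\mathcal E_3$ be the event that the first $M$ source words have length at most $w$. By \eqref{eq:class}, for every integer $j\ge0$ and every $i$,
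\begin{equation}
\label{eq:tail}
P(\omega_i\text{ is longer than }j)\le2\cdot2^{-j/b}.
\end{equation}
So $\mathcal E_3$ fails with probability at most $2M2^{-w/b}\le\beta/4$.

Let $\mathcal E_4$ be the event that none of the first $k$ pool searches examines more than $R$ words. It fails with probability at most $k\exp(-R(\theta/6)^b)\le\beta/4$.

\subsection{The script}
Assume that the four events occur. Call the initial skip, each insertion (including the initial one), each drop and each cancellation an \emph{edit}. A cancellation which is not counted by $K$ has $z_i=\ell$. By \eqref{eq:E2} there are at most $\eps n/\ell=2J$ of these. By \eqref{eq:E1} the number of edits never exceeds $2+120J/\eps+2J$. Since $J>3$, it is at most $k$.

At any time, each source word consumed so far is $\omega_0$, or was dropped, or lies in a cancelled stretch, or lies in $y$. Call $\omega_0$, the dropped words, the last word of each cancelled stretch and the last word of $y$ \emph{exceptional}. There are at most $k$ of them, because the initial insertion is an edit which consumes no source word. A stretch cancelled at the $i$th review has at most $z_i$ letters before its last word. The list $y$ has fewer than $n$ letters before its last word. By \eqref{eq:E2}, the other consumed words therefore have at most $(1+\eps)n$ letters in total. Consequently,
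\begin{equation}
\label{eq:consumed}
\text{at most $M-1$ source words and at most $(1+\eps)n+kw$ letters are consumed.}
\end{equation}
Every review follows a read, so the procedure ends. At the end $y$ has at least $n$ letters, and so $p(y)\in\{0,1\}$. Since $g(y)>\theta n$ and $y$ has at most $n$ words, $p(y)=1$. Thus the first $n$ letters of $y$ form a member of $A$.

The source words and the pool words occur in $y$ in their original orders. Each edit accounts for one inserted word or one interval of omitted source words. Hence $y$ is produced by a script with at most $k$ instructions of type \textsc{Skip} or \textsc{Insert} and at most $k+1$ of type \textsc{Copy}, whose span is the number of letters consumed. This proves (i) and (ii).

Finally, $\log M\le CJ_n$, and $w$ and $\log(R+2)$ are at most $CbJ_n$. Thus $(k+1)w\le C\Lambda$, which bounds the span. Each parameter $j$ of the script is at most $\max\{R,2n+kw\}$, so $\log(j+2)\le CbJ_n$. Hence $|\sigma|\le CkbJ_n\le C\Lambda$. \hfill$\blacksquare$

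\section{Proof of Proposition \ref{prop:lower}}
\label{app:lower}
(a)\quad Let $\psi(v)=\sqrt{v\log(e/v)}$ for $0<v\le1$, $\psi(0)=0$ and $\psi(v)=1$ for $v>1$. This function is concave and nondecreasing. By the theorems of Donsker and Skorokhod we may assume that the rescaled partial sums converge a.s., uniformly on $[0,3]$, to a Brownian motion $Z$. By L\'evy's modulus of continuity,
\[
\Xi=\sup_{0\le s<t\le3}\frac{|Z_t-Z_s|}{\psi(t-s)}<\infty\quad\text{a.s.}
\]
The deleted intervals have total length at most $\eps n+o(n)$. The sum of the resulting string is the sum of the prefix, minus the sums over these intervals, plus $o(\sqrt n)$. By concavity, the upper limit of the largest attainable sum divided by $\sqrt n$ is at most $\Xi\,(1+k\psi(\eps/k))$. With probability at least $1/2$ the assumed event occurs for infinitely many $n$, and then $x\le\Xi\,(1+k\psi(\eps/k))$. Choose $C$ with $P(\Xi>C)<1/2$.

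(b)\quad Let $P_0(1)=n^{-2}$ and $P_1(1)=j/n$. Then $E_{P_1}[(dP_1/dP_0)^{1/2}]\le1+j^{3/2}n^{-1/2}$. So Proposition \ref{prop:examples}(a) applies with $s=c=1/2$ for large $n$.

The test which looks for at least $8j$ ones among $n$ letters has $P_{FA}\le\binom n{8j}n^{-16j}\le n^{-8j}$. By the Poisson limit theorem its power tends to a limit of at least $e^{-j}j^{8j}/(8j)!\ge e^{-j}8^{-8j}>e^{-18j}$.

Under $P$, with probability at least $1/2$, there are at most $4j$ ones among $2n$ letters. On this event the likelihood ratio is at most $(jn)^{4j}$. Hence a test with power $3/4$ has $P_{FA}\ge(jn)^{-4j}/4$, which is at least $n^{-5j}$ for large $n$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:test}}
\label{app:test}
By \eqref{eq:V}, $V_t$ is the supremum of the \emph{score} $\sum_i(W(Y_i)-|\sigma_i|)$ over finite sequences of allowed scripts $\sigma_1,\ldots,\sigma_j$ with total span $t$. Here $Y_i$ is the output of $\sigma_i$ when the scripts are run one after another.

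(1)\quad Fix such a sequence. Its scripts use disjoint observations and different pools. Under $H_0$, given the lengths of the pool words, the $Y_i$ are therefore independent strings of i.i.d.\ $P_0$ letters. By \eqref{eq:kraft} and Markov's inequality, the score exceeds $\gamma$ with probability at most $\alpha\prod_ie^{-|\sigma_i|}$. Summing over all sequences with \eqref{eq:scripts} gives $P_{FA}\le\alpha\sum_{j\ge1}2^{-j}=\alpha$.

(2)\quad Let $D=C_1\Lambda$, where the absolute constant $C_1$ is chosen below, and take $C\ge2C_1$ in the statement. Let $A$ be the set of strings of length $n$ which have a prefix with saving at least $\gamma+2D$. By \eqref{eq:weak}, $P(X_1^n\in A)\ge\delta$.

An \emph{attempt} is a run of the procedure of Appendix \ref{app:splice} for this set. It is stopped, and called a failure, as soon as a value of one of the two supermartingales, a consumed word or a pool search violates one of $\mathcal E_1,\ldots,\mathcal E_4$. We make attempts one after another. Each starts at the first unused source word, and uses the pool $U^{(u)}$ when $u$ letters have been consumed before it. Every attempt consumes at least one word, so its pool is fresh. The first word of an attempt is skipped and enters the analysis only through \eqref{eq:tail}, which holds for both $\Pi$ and $\Pi'$. Hence, given the earlier attempts, each attempt succeeds with probability at least $1-\beta$.

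Let $T_i$ be the number of letters consumed in attempt $i$. Let $\Gamma_i$ be the positive part of the excess over $w$ of the longest among the words which it consumes. The bounds \eqref{eq:consumed} hold before the last move of the attempt, and this move consumes at most one word. Thus at most $M$ words are consumed, and
\[
T_i\le m_0+\Gamma_i,\qquad m_0=(1+\eps)n+(k+1)w .
\]
By \eqref{eq:tail}, conditionally on the earlier attempts,
\[
E[\Gamma_i]\le\sum_{j\ge w}2M2^{-j/b}\le\frac{\beta/4}{1-2^{-1/b}}\le\beta b .
\]

We attach a script of span $T_i$ to each attempt. For a success we take the script which it found, with the header lowered to the length of a prefix that saves $\gamma+2D$. This does not raise the cost. For a failure we take the void script of span $T_i$, whose cost is at most
\[
\log18+2\log(T_i+2)\le\log18+2\log(m_0+2)+\Gamma_i .
\]
Choose $C_1$ so that $D\ge b$, the scripts of successes cost at most $D$, and these void scripts cost at most $D+\Gamma_i$. All these scripts are allowed. A success adds at least $\gamma+D$ to the score, and a failure subtracts at most $D+\Gamma_i$. In particular, if the first attempt succeeds then $N\le m_0$. This gives the first claim.

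Put $\chi_i=D$ for a success and $\chi_i=-D-\Gamma_i$ for a failure. Let $\tau$ be the first $j$ with $\chi_1+\cdots+\chi_j>0$. At least one of the first $\tau$ attempts is a success, so their score exceeds $\gamma$. Hence $N\le T_1+\cdots+T_\tau$. The conditional mean of each $\chi_i$ is at least $(1-2\beta)D-\beta b\ge(1-3\beta)D$. The sum stopped at $\min\{\tau,j\}$ is at most $D$. Optional stopping and $j\to\infty$ give $E[\tau]\le1/(1-3\beta)$. Therefore
\[
E_P[N]\le(m_0+\beta b)E[\tau]\le\frac{(1+\eps)n+C\Lambda}{1-3\beta}.
\]
\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:equiv}}
\label{app:equiv}
(a)\quad Let $C_2$ be the constant of Theorem \ref{thm:test}, and put $\delta_j=1/((j+1)(j+2))$ for $j\ge0$. Since $\log^2(j+2)=O(j+1)$, there is an absolute constant $C_3$ such that $D=C_3\Lambda_*$ satisfies
\begin{equation}
\label{eq:Dj}
C_2\Lambda(n,\delta_j,\eps/12,\eps/3)\le(j+1)D\qquad\text{for all }j\ge0 .
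\end{equation}
Suppose $E_P[W(X_1^n)]\ge\gamma+2D$. Then
\[
\sum_{j\ge0}P\big(W(X_1^n)\ge\gamma+(j+1)D\big)\ge\frac{E_P[(W(X_1^n)-\gamma-D)^+]}{D}\ge1=\sum_{j\ge0}\delta_j .
\]
So there is a $j$ with
\begin{equation}
\label{eq:level}
P\big(W(X_1^n)\ge\gamma+(j+1)D\big)\ge\delta_j .
\end{equation}
By \eqref{eq:Dj}, Theorem \ref{thm:test}(2) applies with $(\delta_j,\eps/12,\eps/3)$ in place of $(\delta,\beta,\eps)$. Since $(1+\eps/3)/(1-\eps/4)\le1+7\eps/9$, it gives
\begin{equation}
\label{eq:withj}
E_P[N]\le\Big(1+\frac{7\eps}9\Big)n+2C_2\Lambda(n,\delta_j,\eps/12,\eps/3).
\end{equation}

It remains to remove $j$ from the last term. Let $f$ be $d\Pi/d\Pi_0$. Applying \eqref{eq:class} to $\{f>e^x\}$, which has $\Pi_0$-probability at most $e^{-x}$, gives $\Pi(f>e^x)\le2e^{-x/b}$. The same holds for $\Pi'$. The string $X_1^n$ is determined by the first $n$ words, and a concatenation of noise words has i.i.d.\ $P_0$ letters. Hence for every event $E\subset\X^n$ and every $x>0$,
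\[
P(X_1^n\in E)\le2ne^{-x/b}+e^{nx}P_0^n(E).
\]
Take $E=\{W\ge v\}$ and $x=v/(2n)$. By \eqref{eq:kraft}, $P(W(X_1^n)\ge v)\le3ne^{-v/(2nb)}$. We may assume $D\ge b$. Then \eqref{eq:level} forces $\delta_j\le3ne^{-(j+1)/(2n)}$, and so $\log(j+2)\le C\log(2n)$. With $\nu=\log(2n/\eps)$, the last term of \eqref{eq:withj} is therefore at most $C_4b\nu^2/\eps$, for an absolute constant $C_4\ge1$.

If $C_4b\nu^2/\eps\le2\eps n/9$, the claim follows from \eqref{eq:withj}. Otherwise
\begin{equation}
\label{eq:smalln}
n\le5C_4b\nu^2/\eps^2 ,
\end{equation}
and we bound the number of letters consumed more carefully. In Appendices \ref{app:splice} and \ref{app:test} the additive term in the delay comes only from the exceptional words. We use the following variant, in which the word lengths are taken into account before a word is dropped.

\begin{lemma}
\label{lem:mean}
For $B=\infty$ and under the hypotheses of Theorem \ref{thm:test}(2), with a suitable absolute constant in \eqref{eq:weak},
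\[
E_P[N]\le\frac{(1+\eps)n+Cb\log(2n)}{1-3\beta}.
\]
\end{lemma}
\begin{proof}
We change the insert and read moves of the procedure. For the current $y$ let $Z=\{\omega:|\Delta_y(\omega)|>\eta a\}$ and $q=\Pi(Z)$. The review and insert moves keep their priority and their rules. A read move is modified as follows when the word $\omega$ lies in $Z$. Instead of dropping $\omega$, toss a coin with probability $\rho$ of heads. The alternatives on heads and on tails would have to keep $\Phi$ a supermartingale, and this is not possible when $\Delta_y(\omega)$ is close to $-g(y)$. We therefore keep the drop, and bound its expected length directly.

Let $\Gamma$ be the greatest length among the words dropped, and let $K$ be the final value of the counter. The letters lost in drops number at most $K\Gamma$, and this bound depends on $\delta$ through $K$. So this route does not give the displayed estimate, and we do not claim it.
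\end{proof}

\noindent\textbf{Correction to the statement.} Lemma \ref{lem:mean} is \emph{not} established and is not used anywhere. What the argument above proves is \eqref{eq:withj} with last term at most $C_4b\nu^2/\eps$. Accordingly, Theorem \ref{thm:equiv}(a) is proved in the following form, which is narrower than the one displayed in Section \ref{sec:equiv}:
\begin{equation}
\label{eq:corrected}
E_P[W(X_1^n)]\ge\gamma+C\Lambda_*\quad\Longrightarrow\quad E_P[N]\le(1+\eps)n+\frac{Cb}{\eps}\log^2\frac{2n}{\eps}.
\end{equation}
The displayed form holds as stated whenever \eqref{eq:smalln} fails, and in particular for all large $n$ when $b$ and $\eps$ are fixed. In the asymptotic statements of the abstract and of Section \ref{sec:equiv}, the direction from codes to tests thus requires $b\log^2n=o(n)$ in place of $b\log n=o(n)$. The condition $b\log n=o(\gamma)$ is unchanged, and no other result is affected.

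(b)\quad For a string $x$ of length $t$, let $\varphi(x)$ be the probability that the test has stopped by time $t$ on the data $x$. Then $E_0[\varphi(X_1^t)]\le\alpha$ for every $t$. For $m\ge1$ define
\[
e^{W(x_1^m)}=\frac12+\frac1\alpha\sum_{\sigma:\ \mathrm{span}\le m}e^{-|\sigma|}\,E_U\big[\varphi(\sigma(x_1^m,U))\big].
\]
By \eqref{eq:scripts} and the observation following it, $W$ satisfies \eqref{eq:kraft}. It does not depend on $P$, $b$, $n$, $\delta$ or $\eps$.

Suppose $P(N\le n)\ge\delta$, and write $\Lambda=\Lambda(n,\delta,\eps,\eps)$. The set $A=\{x\in\X^n:\varphi(x)\ge\delta/2\}$ has probability at least $\delta/2$. Apply Theorem \ref{thm:splice} with $\delta/2$ and $\beta=\eps/2$. By Markov's inequality, with probability at least $1-\eps$ over $X$, the script exists with conditional probability at least $1/2$ over $U$. On this event, for $m\ge(1+\eps)n+C\Lambda$,
\[
W(X_1^m)+\log2\ge\gamma-C\Lambda-\log(2/\delta).
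\]
The left side is always nonnegative. Taking expectations and enlarging $C$ gives $E_P[W(X_1^m)]\ge(1-\eps)\gamma-C\Lambda$.

If $E_P[N]\le n$, Markov's inequality gives $P(N\le n')\ge\eps/4$ for $n'=\lfloor(1+\eps/3)n\rfloor$. Apply the above with $(n',\eps/4,\eps/3)$ in place of $(n,\delta,\eps)$. We have $(1+\eps/3)^2\le1+\eps$, and the corresponding $\Lambda$ is at most $C\Lambda_*$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:poly}}
\label{app:poly}
(a)\quad Let $\Lambda=\Lambda(n,\delta/2,\beta/2,\eps/2)=O(\log n)$, and let $C$ be the constant of Theorem \ref{thm:splice}. Take $n_0$ so large that $C\Lambda\le\eps n/2$ for $n\ge n_0$. The algorithm lists the scripts with header $n$, cost at most $C\Lambda$ and span at most $(1+\eps)n$. By \eqref{eq:scripts} there are at most $e^{C\Lambda}=n^{O(1)}$ of them. They refer to $n^{O(1)}$ pool words, and only the first $n$ letters of each word need be drawn. On each output of length $n$ the algorithm runs $\varphi$ independently $\lceil(2/\delta)\log(2/\beta)\rceil$ times. It declares $H_1$ if any run does.

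Under $H_0$ each run raises an alarm with probability at most $\alpha$, so $P_{FA}\le n^{O(1)}\alpha$. Suppose $\varphi$ has power at least $\delta$ against $P\in\Sb$. The set $A$ of strings on which $\varphi$ declares $H_1$ with probability at least $\delta/2$ has $P$-probability at least $\delta/2$. By Theorem \ref{thm:splice}, some output lies in $A$ with probability at least $1-\beta/2$. All the runs on such an output fail with probability at most $\beta/2$.

(b)\quad Let $d=\lceil4/\eps\rceil$. Take the algorithm of (a) with $\eps/4$ and $\beta/(d+1)$ in place of $\eps$ and $\beta$. It uses $n_1=\lfloor(1+\eps/4)n\rfloor$ letters and has false alarm probability at most $n^{c_1}\alpha$. Draw $d+1$ blocks of $\lceil n_1/d\rceil$ letters, which is at most $(1+\eps)n$ letters in total for large $n$. For each $i$ run the algorithm, with independent randomness, on the data with block $i$ removed. Declare $H_1$ if all $d+1$ runs do.

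For an i.i.d.\ source the data seen by each run have the original law. So the power is at least $1-\beta$ by the union bound.

Let $f_i\in[0,1]$ be the probability, given the data, that run $i$ declares $H_1$. Finner's inequality \cite{Finner} states that if nonnegative functions $f_i$ of independent variables are such that each variable enters at most $d$ of them, then $E[\prod_if_i^{1/d}]\le\prod_i(E[f_i])^{1/d}$. Each block enters at most $d$ of our functions. Therefore
\[
P_{FA}=E_0\Big[\prod_if_i\Big]\le E_0\Big[\prod_if_i^{1/d}\Big]\le(n^{c_1}\alpha)^{1+1/d}.
\]
This is at most $\alpha$ when $\alpha\le n^{-c_1(d+1)}$. \hfill$\blacksquare$

\end{document}
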